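# Non-convex Optimization on a Markovian Trajectory with State-Lipschitz Gradients: Near-Optimality through Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex optimization from one trajectory of an unknown Markov chain. The states are observed and lie in a metric space of diameter at most one. The stochastic gradient is $\sigma$-Lipschitz in the state, the chain has Wasserstein mixing time $\tau$, and the dimension of the decision variable is unrestricted. We show that the cost is governed by one number $N$, defined by nearest-neighbor distances under the stationary distribution $\pi$ at accuracy $\epsilon/\sigma$.

For $L$-smooth objectives with gap bound $\Delta\ge\sigma^2/L$, our method finds an $\epsilon$-critical point in $\tilde O(\tau NL\Delta/\epsilon^2)$ steps. Under mean-squared smoothness it needs $\tilde O(\tau\sqrt N L\Delta/\epsilon^2)$ steps. It knows neither $\pi$ nor $N$. For every $\pi$ on a cube with $N>1$, we prove matching lower bounds for all randomized algorithms, in the worst case over chains with that $\pi$ and $\tau$. The bounds match up to logarithms and a rescaling of $\epsilon$ inside $N$ by a logarithm times the cube's dimension.

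For a regular $k$-dimensional $\pi$, the optimal rates are $\epsilon^{-2-2k/(k+2)}$ and $\epsilon^{-2-k/(k+2)}$, polynomially better than $\epsilon^{-4}$ and $\epsilon^{-3}$. If the gradient has $\alpha$ bounded derivatives in the state, $\pi$ has a density bounded above and below, and the chain mixes in total variation, then $k+2$ is replaced by $k+2\alpha$.

## 1 Introduction

Many learning systems receive their data from a process that cannot be restarted. The decision variable may have millions of coordinates, while the state of the process is a position or a few sensor readings. Nearby states then usually produce similar gradients.

The standard complexity theory does not use this. For i.i.d. data, the optimal rates are $\epsilon^{-4}$ for smooth objectives and $\epsilon^{-3}$ under mean-squared smoothness [1]. The first extends to Markovian data [3, 5]. Sun and Wei [16] extend the second to one trajectory of a finite chain, with the bound $O(\tau_{mix}\pi_{\min}^{-1/2}\epsilon^{-3})$, and they leave infinite state spaces open. On a fixed finite chain, the rate $\epsilon^{-2}$ is attainable [6]. What property of the data decides where a problem lies between $\epsilon^{-2}$ and $\epsilon^{-4}$?

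We answer this question for gradients that are Lipschitz in an observed state. Every distribution $\pi$ has an effective size $N_\pi$, and the problem costs about as much as a finite sum with $N_\pi$ components. Our contributions are as follows.

- **A lower bound for each distribution.** For every $\pi$ on a cube, and on more general spaces, we bound the cost from below in terms of $N_\pi$. The bound covers all randomized algorithms, even those that know the chain.
- **One algorithm for all distributions.** Neighbor-Control SPIDER (NeC-SPIDER) nearly attains this bound when $L\Delta\ge\sigma^2$. It needs only Wasserstein mixing and has no dependence on $\pi_{\min}$.
- **New optimal exponents.** The table gives the dependence on $\epsilon$ for fixed $L,\Delta,\sigma,\tau$, up to logarithms. The assumptions for the last two rows are in Corollary 4.4 and Theorem 4.5.

| Dependence of the gradient on the state | Smooth | Mean-squared smooth |
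|---|---|---|
| Bounded variance only [1] | $\epsilon^{-4}$ | $\epsilon^{-3}$ |
| Lipschitz, $k$-dimensional data | $\epsilon^{-2-\frac{2k}{k+2}}$ | $\epsilon^{-2-\frac{k}{k+2}}$ |
| $\alpha$ derivatives, $k$-dimensional data | $\epsilon^{-2-\frac{2k}{k+2\alpha}}$ | $\epsilon^{-2-\frac{k}{k+2\alpha}}$ |

As $\alpha$ grows, both exponents approach that of noiseless optimization.

**Variance reduction using the structure of the data.** The rate $n^{-1/2-\alpha/k}$ for one integral against a known measure is due to Bakhvalov [2]. Leluc et al. [13] attain it for Lipschitz integrands with nearest-neighbor control variates, and we use their idea. In optimization, stratification [18] and gradient sharing between neighbors [10] are known to reduce variance. The closest work is that of Jadbabaie, Makur and Shah [11]. They interpolate gradients from a freely chosen grid to minimize a strongly convex empirical risk.

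Here the states cannot be chosen, and the mean of the control variate is unknown. We learn that mean by exponentiated gradient [12], in the spirit of multiplicative weights for adaptive queries [9]. Our inner loop is SPIDER [7]. Recent work on Markovian data includes variance-reduced conditional gradient methods [15] and replay under Wasserstein mixing [14].

**Lower bounds for stochastic optimization.** We build on the chained function of Carmon et al. [4] and on the device of [1] that confines noise to one link. Finite-sum lower bounds also distribute the hard function over components [20], recently by hiding a sign vector in each link (see [19]). Our new step extracts such components from an arbitrary distribution, using padded partitions [8], while keeping the gradient regular in the state.

## 2 Problem Formulation

Let $(\mathcal S,\rho)$ be a Polish metric space of diameter at most one, with a Borel probability $\pi$. We seek $x\in\mathbb R^d$ with $\|\nabla F(x)\|\le\epsilon$, where
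$$F(x)=\mathbb E_{s\sim\pi}f(x;s),\qquad g(x;s)=\nabla_xf(x;s),\qquad \nabla F(x)=\mathbb E_{s\sim\pi}g(x;s).$$
We write $\pi(\varphi)=\int\varphi\,d\pi$, and $B(s,h)$ denotes a closed ball. Throughout, $\epsilon\le\sigma$ and $\ell=\log_2(8\sigma/\epsilon)$. The letters $c,C$ denote positive constants, universal unless stated otherwise.

### 2.1 Function class

The objective has an $L$-Lipschitz gradient and satisfies $F(0)-\inf F\le\Delta$. The dimension $d$ is arbitrary.

### 2.2 Algorithm class

At step $t$, an algorithm sees the state $s_t$. It may query the value and gradient of $f(\cdot;s_t)$ at up to $M$ adaptively chosen points, where $M\ge2$ is any fixed integer. It may randomize and store anything, but it cannot query a past state.

### 2.3 Markov-chain classes

For an integer $\tau\ge1$, let $\mathcal M(\pi,\tau)$ contain the kernels $P$ with stationary distribution $\pi$ such that
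$$\sup_s W_1\big(P^t(s,\cdot),\pi\big)\le2^{-\lfloor t/\tau\rfloor}\qquad(t\ge0).\tag{1}$$
Since $W_1\le d_{TV}$, this holds whenever the usual mixing time is at most $\tau$. The converse fails. For example, let $s_{t+1}=(s_t+\xi_t)/2$ on $[0,1]^k$, with $\xi_t$ uniform on $\{0,1\}^k$. This chain satisfies (1) with $\tau=1$ in the sup metric, and never mixes in total variation.

The lower bound needs one property of the space.

**Definition 2.1.** The space is *$\beta$-decomposable*, for $\beta\ge1$, if the following holds for every $h>0$ and every finite Borel measure $\nu$. There is a countable Borel partition into cells of diameter at most $h$ such that the points $s$ whose cell contains $B(s,h/\beta)$ carry at least half of $\nu$.

A randomly shifted grid shows that closed subsets of $[0,1]^D$, with the sup metric, are $4D$-decomposable. A countable set with the discrete metric is $1$-decomposable.

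### 2.4 Oracle classes

**Assumption 2.2.** For all $x,s,s'$, we have $\|g(x;s)-g(x;s')\|\le\sigma\rho(s,s')$.

**Assumption 2.3.** For all $x,y$, we have $\mathbb E_{s\sim\pi}\|g(x;s)-g(y;s)\|^2\le L^2\|x-y\|^2$.

The *smooth setting* uses Assumption 2.2, and the *mean-squared smooth setting* uses both. For the discrete metric, Assumption 2.2 just says that the noise is bounded.

### 2.5 Sample complexity measures

Let $\mathcal C_{\rm s}$ be the least $n$ for which some algorithm outputs an $\epsilon$-critical point within $n$ steps with probability at least $2/3$. This must hold for every loss in the smooth setting, every $P\in\mathcal M(\pi,\tau)$ and every initial state. Define $\mathcal C_{\rm ms}$ in the same way for the mean-squared smooth setting.

**Definition 2.4 (Effective size).** For independent $S_1,\dots,S_n,S_1',\dots,S_n'\sim\pi$, let
$$\omega_\pi(n)=\frac1n\,\mathbb E\Big(\sum_{i=1}^n\rho\big(S_i',\{S_1,\dots,S_n\}\big)^2\Big)^{1/2},\qquad N_\pi(\delta)=\min\{n\ge1:\omega_\pi(n)\le\delta\}.$$

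Clearly $\omega_\pi(n)\le n^{-1/2}$. Moreover, $\omega_\pi$ is nonincreasing. Indeed, a vector in $\mathbb R^{n+1}$ is $1/n$ times the sum of its $n+1$ copies with one entry set to zero, and adding a sample only decreases the distances.

## 3 Algorithm-independent Lower Bounds

**Theorem 3.1.** *Let $\pi$ be any distribution on a $\beta$-decomposable space, and suppose $L\Delta\ge C\sigma\epsilon$. Put $N_+=N_\pi(C\beta\ell\epsilon/\sigma)-1$. Then*
$$\mathcal C_{\rm s}\ge c\,\frac{\tau L\Delta}{\epsilon^2}\cdot\frac{N_+}{\ell},\qquad \mathcal C_{\rm ms}\ge c\,\frac{\tau L\Delta}{\epsilon^2}\sqrt{\frac{N_+}{\ell}}.$$
*These bounds hold even if the algorithm knows $\pi$ and $P$.*

**Remark 3.2.** The theorem applies to a prescribed $\pi$, which may have atoms, outliers, or parts of different dimensions. Only the loss and the kernel are chosen adversarially. The proof is in Appendices A and B.

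## 4 Near Min-max Optimality of NeC-SPIDER

Let $\delta$ be the power of two in $(\epsilon/(600\sigma),\epsilon/(300\sigma)]$. To *draw* a state means to let the chain run for $12\tau\log_2(1/\delta)$ steps and use the state then reached.

The method first chooses $N$. For $n=1,2,4,\dots,\delta^{-2}$, it draws $\lceil10/(\delta^2\sqrt n)\rceil$ groups of $2n$ states. It averages over these groups the statistic whose expectation defines $\omega_\pi(n)$. It takes $N$ to be the first $n$ whose average is at most $2\delta$; the last candidate always qualifies. It then runs Algorithm 1, with $r=1$ in the smooth setting and $r=\lfloor\sqrt N\rfloor$ in the mean-squared smooth setting.

**Algorithm 1 (NeC-SPIDER).** Set $x=0$ and
$$\gamma=\frac{N\delta^2}{\sigma^2},\qquad n_0=\Big\lceil\frac{\sqrt N}{\delta^2}\Big\rceil,\qquad I=\Big\lceil\max\Big\{\frac{L\Delta}{r\sigma^2\delta^2},\frac1{\delta^2\sqrt N}\Big\}\Big\rceil.$$

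1. Draw centers $\mathcal Z=\{c_1,\dots,c_N\}$. Define a probability vector $w(s)$ by $w_j(s)\propto\big(\rho(s,\mathcal Z)+\delta-\rho(s,c_j)\big)_+$.
2. Draw $n_0$ states $z_i$, and set $q_j=\big(1+\sum_iw_j(z_i)\big)/(N+n_0)$.
3. Repeat for $I$ epochs:
   - (a) Draw a set $\mathcal B$ of $N$ states, evaluating $g(x;\cdot)$ at each. Let $a_j$ be the gradient at the state of $\mathcal B$ closest to $c_j$. Write $Ay=\sum_jy_ja_j$.
   - (b) Draw $N$ more states $z_i$. Set $u=A\big(q-\frac1N\sum_iw(z_i)\big)$ and $v=\frac1N\sum_ig(x;z_i)+u$.
   - (c) Multiply each $q_j$ by $e^{-\gamma\langle a_j,u\rangle}$ and renormalize.
   - (d) Do the following $r$ times. Set $x'=x$ and $x\leftarrow x-(\sigma\delta/L)\,v/\|v\|$, where $0/0=0$. Except the last time, draw $r$ states $z_i$ and add $\frac1r\sum_i\big(g(x;z_i)-g(x';z_i)\big)$ to $v$.
4. Output a uniformly random one of the $Ir$ points from which a step was taken.

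The function $Aw(s)$ interpolates $g(x;s)$ and serves as a control variate. Its mean is $A\bar q$, where $\bar q=\pi(w)$ is unknown. Estimating this mean afresh would cost $\delta^{-2}$ samples per epoch. Estimating $\bar q$ in advance, accurately for all possible matrices $A$, would cost $N\delta^{-2}$ samples and could erase the gain under mean-squared smoothness. Step (c) needs only $O(\sqrt N\delta^{-2})$ samples in total, although $A$ depends on all earlier data.

**Lemma 4.1.** *Let $e_i$ be the value of $A(q-\bar q)$ in step (b) of epoch $i$. Then $\frac1I\sum_i\mathbb E\|e_i\|^2\le5\sigma^2\delta^2$.*

**Proposition 4.2.** *If $\omega_\pi(N)\le4\delta$, then the average of $\mathbb E\|v-\nabla F(x)\|$ over the $Ir$ steps is at most $36\sigma\delta$.*

**Theorem 4.3.** *Let $\pi$ be any distribution, and put $N_-=N_\pi(\epsilon/(600\sigma))$. Then*
$$\mathcal C_{\rm s}\le C\tau\ell\,\frac{L\Delta N_-+\sigma^2\sqrt{N_-}}{\epsilon^2},\qquad \mathcal C_{\rm ms}\le C\tau\ell\,\frac{(L\Delta+\sigma^2)\sqrt{N_-}}{\epsilon^2}.$$
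*NeC-SPIDER attains these bounds knowing only $\rho,L,\Delta,\sigma,\tau,\epsilon$. It uses at most one gradient per step in the smooth setting, and at most two in the mean-squared smooth setting.*

When $L\Delta\ge\sigma^2$, these bounds have the same form as those of Theorem 3.1. The next two results make the match explicit. In them, the constants and the meaning of "small" may depend on $D,k,\alpha,c_1,c_2$, and $\tilde\Theta$ hides powers of $\ell$.

**Corollary 4.4.** *Let $\mathcal S\subseteq[0,1]^D$ carry the sup metric. Suppose that, for some $k>0$, we have $c_1h^k\le\pi(B(s,h))\le c_2h^k$ for all $s$ in the support of $\pi$ and all $h\in(0,1]$. If $L\Delta\ge\sigma^2$ and $\epsilon/\sigma$ is small, then*
$$\mathcal C_{\rm s}=\tilde\Theta\Big(\frac{\tau L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac{2k}{k+2}}\Big),\qquad \mathcal C_{\rm ms}=\tilde\Theta\Big(\frac{\tau L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac{k}{k+2}}\Big).$$
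*For integers $k\ge3$, the upper bounds hold for every $\pi$ on $[0,1]^k$.*

**Theorem 4.5.** *Let $\pi$ have a density on $[0,1]^k$ with values in $[c_1,c_2]$, where $c_1>0$. Require (1) in total variation. Replace Assumption 2.2 by the condition that all partial derivatives of $g(x;\cdot)$ of orders $1,\dots,\alpha$ are continuous and have norm at most $\sigma$. If $L\Delta\ge\sigma^2$ and $\epsilon/\sigma$ is small, then*
$$\mathcal C_{\rm s}=\tilde\Theta\Big(\frac{\tau L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac{2k}{k+2\alpha}}\Big),\qquad \mathcal C_{\rm ms}=\tilde\Theta\Big(\frac{\tau L\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{\frac{k}{k+2\alpha}}\Big).$$
*The algorithm uses $k,\alpha,c_1$, but no other information about $\pi$.*

**Remark 4.6.** On a finite space with the discrete metric, $\omega_\pi(n)\le(1-\pi_{\min})^n$. For bounded noise, Theorem 4.3 therefore gives $\mathcal C_{\rm ms}=\tilde O(\tau\pi_{\min}^{-1/2}\epsilon^{-2})$. The hard chain of [16] is not a fixed chain: it contains states whose mass vanishes with $\epsilon$.

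The proofs for this section are in Appendices C and D.

## 5 Proof Idea of the Lower Bounds

We first find disjoint, rarely visited regions on which a Lipschitz function can carry a large signal. Let $J\ge2$ and $0<p\le1\le B$. Call bounded functions $\chi_1,\dots,\chi_J\ge0$ a *$(p,B)$-system* if:

- the sets $U_j=\{\chi_j>0\}$ are disjoint;
- $\pi(\chi_j)=1$ and $\pi(\chi_j^2)\le B/p$ for every $j$;
- $\pi(U_j)\le p$ for all but at most one $j$.

**Lemma 5.1.** *Let the space be $\beta$-decomposable, and suppose $n=N_\pi(\delta)-1\ge1$. Put $\delta_1=\delta/(8\log_2(8/\delta))$. There is a $(p,32)$-system of $\Lambda$-Lipschitz functions with*
$$\frac{\delta_1^2}{64}\le p\le\frac{2\ln(4/\delta)}{n},\qquad\frac{\Lambda}{\sqrt J}\le\frac{512\beta}{\delta_1}.$$

We then chain $K$ blocks of coordinates. Each block hides a sign vector, and each region reveals a $1/J$ fraction of it. The next block is inactive until more than half of the regions have been visited.

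**Lemma 5.2.** *There is a universal $C_0$ with the following property. Given a $(p,B)$-system and $K\ge100$, there are a chain satisfying (1) in total variation and a random loss $f(x;s)=f_0(x)+\sum_{j=1}^J\chi_j(s)f_j(x)$ such that:*

1. *$F(0)-\inf F\le2K$, and $F$ is $C_0$-smooth.*
2. *$f$ is mean-squared smooth with constant $C_0\sqrt{B/p}$, and $\|\nabla f_j\|\le C_0/\sqrt J$ for $j\ge1$.*
3. *No algorithm outputs a point with $\|\nabla F\|\le1/200$ within $\tau K/(20p)$ steps with probability more than $1/2$.*

Each block costs about $\tau/p$ steps. After rescaling, we can afford about $L\Delta/\epsilon^2$ blocks in the smooth setting and $\sqrt p\,L\Delta/\epsilon^2$ blocks in the mean-squared smooth setting.

## 6 Limitation

The states must be observed, and their regularity constant must be uniform in $x$. The lower bound is for the worst chain with the given $\pi$ and $\tau$, so a particular chain may be easier. We do not show that the additive term $\sigma^2\sqrt{N_-}/\epsilon^2$ is necessary, which leaves a gap when $L\Delta\ll\sigma^2$. Finally, we count samples and gradients only. The algorithm also stores $N$ gradients and performs nearest-neighbor searches.

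## 7 Conclusion

When the gradient is Lipschitz in an observed state, nearest-neighbor distances give the stationary distribution an effective size $N$. For $L\Delta\ge\sigma^2$, and up to the factors stated above, one gradient step costs $\tau N$ transitions, or $\tau\sqrt N$ under mean-squared smoothness. The familiar rates $\epsilon^{-4}$ and $\epsilon^{-3}$ are the extreme case $N\approx\sigma^2/\epsilon^2$. Finite-dimensional data allow polynomially better rates, however large the model is.

## A Constructions of the Markov Chain and the Hard Function

This appendix proves Lemma 5.2. Put $n=\lfloor\tau K/(20p)\rfloor$.

### A.1 Construction of the chain

Start from $\pi$. At each step, take a fresh sample from $\pi$ with probability $1/\tau$, and otherwise stay put. The initial state also counts as a fresh sample. The total variation distance to $\pi$ after $t$ steps is at most $(1-1/\tau)^t$, so (1) holds.

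Divide the sequence of fresh samples into *stages*. A stage ends as soon as its samples have visited more than $J/2$ of the sets $U_j$. The sample that ends a stage is also the first sample of the next. Since $J\ge2$, each sample belongs to at most two stages.

Call $U_j$ *light* if $\pi(U_j)\le p$. A completed stage contains at least $\lfloor J/2\rfloor\ge J/3$ samples in light sets. Completing $K$ stages therefore requires at least $KJ/6$ such samples. Their expected number in $n$ steps is at most $pJ(1+n/\tau)$. By Markov's inequality,
$$\mathbb P(K\text{ stages end within }n\text{ steps})\le\frac{6p(1+n/\tau)}K\le0.36.\tag{2}$$

### A.2 Construction of the function

Choose an integer $R$ such that $m=JR\ge200\ln(100K(Mn+1))$. Index the coordinates by $(i,j,l)\in[K]\times[J]\times[R]$, and draw independent uniform signs $\theta_{ijl}$. Define
$$H_{i,j}(x)=\frac1m\sum_{l}\theta_{ijl}\tanh(\sqrt m\,x_{ijl}),\qquad H_i=\sum_jH_{i,j},\qquad H_0=1.$$
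Then
$$|H_{i,j}|\le\frac1J,\qquad\|\nabla H_{i,j}\|\le\frac1{\sqrt J},\qquad\|\nabla H_i\|\le1.$$
The Hessians of $H_{i,j}$ and $H_i$ are diagonal, with entries bounded by one.

Let $\Gamma_{a,b}$ be a fixed $C^\infty$ nondecreasing function that equals $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Put $\zeta=\Gamma_{0.6,0.7}$ and $\psi=\Gamma_{0.7,0.8}$, and define
$$F(x)=\frac{\|x\|^2}{100}-\sum_{i=1}^K\psi(H_{i-1})(1+H_i),$$
$$G_i=\psi(H_{i-1})\Big[1-\Gamma_{0,1}\Big(\sum_{i'\ge i}\zeta(H_{i'})^2\Big)\Big],$$
$$f(x;s)=F(x)-\sum_{i=1}^KG_i\Big(\sum_j\chi_j(s)H_{i,j}-H_i\Big).$$
Thus $f_j=-\sum_iG_iH_{i,j}$ and $f_0=F+\sum_iG_iH_i$. Since $\pi(\chi_j)=1$, the mean of $f$ is $F$.

**Part 1.** We have $F(0)=-1$ and $F\ge-2K$. The Hessian of $F$ is block tridiagonal with uniformly bounded blocks, so $F$ is $C_0$-smooth.

**Part 2.** At most one $G_i$ is nonzero at any point. Indeed, $G_{i'}\ne0$ forces $\zeta(H_{i'-1})=1$, and hence $G_i=0$ for all $i<i'$. Where $G_i$ vanishes, so do all its derivatives.

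The first two derivatives of $G_i$ are uniformly bounded. To see this, let $Q=\sum_{i'\ge i}\zeta(H_{i'})^2$. Its terms depend on separate blocks, so $\|\nabla Q\|^2\le CQ$ and $\|\nabla^2Q\|\le C$. Only the region $Q\le1$ matters.

It follows that $\|\nabla f_j\|\le C/\sqrt J$ and $\|\nabla^2f_0\|\le C$. If $i$ is the active index at $x$, then for every vector $y$,
$$\|\nabla^2f_j(x)\,y\|\le C\|y\|/\sqrt J+\|y_{i,j}\|,$$
where $y_{i,j}$ consists of the coordinates $(i,j,\cdot)$. Since the sets $U_j$ are disjoint,
$$\mathbb E_\pi\|\nabla^2f(x;s)y\|^2\le C\|y\|^2+2\sum_j\pi(\chi_j^2)\|\nabla^2f_j(x)\,y\|^2\le\frac{CB}p\|y\|^2.$$
Integrating along segments gives mean-squared smoothness.

**Part 3.** We first show that
$$H_K(x)<0.8\quad\Longrightarrow\quad\|\nabla F(x)\|>1/200.\tag{3}$$
Let $i$ be the first index with $H_i<0.8$, so that $\psi(H_{i-1})=1$. For a coordinate in block $i$, put $y=\theta_{ijl}\sqrt m\,x_{ijl}$. The corresponding partial derivative of $F$ is
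$$\frac{\theta_{ijl}}{\sqrt m}\Big(\frac y{50}-\kappa\,\mathrm{sech}^2y\Big),\qquad\kappa=1+\psi'(H_i)(1+H_{i+1})\ge1,$$
where the second term of $\kappa$ is absent if $i=K$. For $y\le2$, the expression in parentheses is at most $-0.03$. More than $m/20$ coordinates of the block have $y\le2$, since otherwise $H_i\ge0.95\tanh2-0.05>0.8$. Hence $\|\nabla F\|\ge0.03/\sqrt{20}$, which proves (3).

Suppose the trajectory is in stage $i\le K$. Call the following signs *revealed*: all signs of earlier blocks, and the signs $\theta_{ij\cdot}$ of those sets $U_j$ already visited in this stage. At most $J/2$ sets have been visited.

If $H_{i'}(x)<0.6$ for all $i'\ge i$, then the germ of $f(\cdot;s)$ at $x$ involves only revealed signs. Near such an $x$:

- the terms with index above $i$ vanish;
- $\zeta(H_{i'})=0$ for all $i'\ge i$;
- the two terms with index $i$ combine to $-\psi(H_{i-1})\big(1+\sum_j\chi_j(s)H_{i,j}\big)$, which involves only the set containing $s$.

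Consider a simulated run in which every query is answered by this reduced formula. Treat the output as one more query. Condition on the trajectory and on the algorithm's randomness. Each query is then independent of the signs not yet revealed.

For $i'\ge i$, the revealed signs contribute at most $1/2$ to $H_{i'}$. By Hoeffding's inequality, the others contribute at least $0.1$ with probability at most $e^{-m/200}$. Take a union bound over $K$ blocks and $Mn+1$ queries. With probability at least $0.99$, every query made in a stage $i\le K$ satisfies $H_{i'}<0.6$ for all $i'\ge i$.

On this event, the real and simulated runs coincide until stage $K$ ends. By (2) and (3), the algorithm succeeds with probability at most $0.37$. ∎

## B Lower Bounds for a Given Distribution

### B.1 Proof of Lemma 5.1

Here $\delta<\omega_\pi(n)\le1$. Define
$$\lambda=\ln\frac4\delta,\qquad\mu=\min\Big\{\frac\lambda n,\frac12\Big\},\qquad\Psi(a)=\min\Big\{a,\sqrt{\frac an}\Big\}.$$
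Let $E_h=\{s:\pi(B(s,h))\le\mu\}$ and $a_h=\pi(E_h)$.

**Choosing a scale.** Let $X=\rho(S_1',\{S_1,\dots,S_n\})$. We claim that
$$\mathbb P(X>2h)\le2a_h+\delta/4.$$
It suffices to bound the conditional probability given $S_1'=s\notin E_h$. If $\mu=\lambda/n$, it is at most $(1-\mu)^n\le\delta/4$. If $\mu=1/2$, every point outside $B(s,2h)$ has an $h$-ball disjoint from $B(s,h)$, and so belongs to $E_h$. The conditional probability is then at most $a_h$. This proves the claim.

Let $h_0\in(\delta/8,\delta/4]$ be a power of two. Then
$$X\le h_0+\sum_h2h\,\mathbf 1\{X>2h\},$$
where $2h$ ranges over $h_0,2h_0,\dots,1/2$. A nonnegative integer variable $Y$ satisfies $\mathbb E\sqrt Y\le\min\{\mathbb EY,\sqrt{\mathbb EY}\}$. The triangle inequality in $\mathbb R^n$ and the subadditivity of $\Psi$ therefore give
$$\delta<\omega_\pi(n)\le h_0+\sum_h2h\,\Psi\big(\mathbb P(X>2h)\big)\le\frac\delta2+4\sum_hh\,\Psi(a_h).$$
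The sum has at most $\log_2(8/\delta)$ terms.

Now choose $h\in\{1,\frac12,\frac14,\dots\}$ to maximize $h\Psi(a_h)$, and write $a=a_h$. Then $h\Psi(a)\ge\delta_1$. Maximality also gives $\Psi(a_{h/2})\le2\Psi(a)$. Since $\Psi$ is strictly increasing and $\Psi(4a)\ge2\Psi(a)$, we obtain $a_{h/2}\le4a$.

**Choosing cells.** Apply Definition 2.1 at scale $h/2$ to the restriction of $\pi$ to $E_h$. Keep only the cells that meet $E_h$. Each has mass at most $\mu$ and lies in $E_{h/2}$, so their total mass is at most $4a$.

The *core* of a cell consists of its points $s$ for which $B(s,h/(2\beta))$ lies in the cell. The cores have total mass at least $a/2$. Discard every cell whose core has less than $1/16$ of its mass. The remaining cells have total mass at least $a/4$.

**Grouping cells.** Put $p_0=\min\{\mu/2,a/8\}$. Let each cell of mass at least $p_0$ be a group by itself. Combine the others greedily into groups of mass in $[p_0,2p_0)$. The leftover mass is at most $p_0$, so there is at least one group. Every group has mass at most $\mu\le1/2$.

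- If $p_0=\mu/2$, there are $J\ge a/(16p_0)$ groups. Since $\mu\ge1/(2n)$, we get $Jp_0^2\ge a/(64n)$.
- Otherwise, keep just one group and redefine $p_0$ to be its mass. Then $a/8\le p_0\le\mu$.

In both cases the groups have masses in $[p_0,2p_0]$, and
$$h\sqrt J\,p_0\ge h\Psi(a)/8\ge\delta_1/8.\tag{4}$$
Since $Jp_0\le1$, this also gives $p_0\ge\delta_1^2/64$. Set $p=2p_0$. Then $p\le2\mu\le\min\{1,2\lambda/n\}$.

**Defining the functions.** For $s$ in a cell $V$ of group $j$, let
$$b_j(s)=\min\{1,(2\beta/h)\,\rho(s,\mathcal S\setminus V)\},$$
and let $b_j=0$ outside the group. This function is $(2\beta/h)$-Lipschitz and equals one on the cores. In particular, $\pi(b_j)\ge p_0/16$.

If $J\ge2$, take $\chi_j=b_j/\pi(b_j)$. If $J=1$, replace $b_1$ by the two functions $(b_1-\frac12)_+$ and $(\frac12-b_1)_+$. Their means are at least $p_0/32$ and $1/4$, respectively. Normalize them to have mean one, and set $J=2$.

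In either case, $\chi_j\le16/p_0=32/p$, and each $\chi_j$ is Lipschitz with constant $\Lambda=64\beta/(hp_0)$. All supports but at most one have mass at most $p$. The bound on $\Lambda/\sqrt J$ follows from (4). ∎

### B.2 Proof of Theorem 3.1

Take any $(p,B)$-system, and rescale the loss of Lemma 5.2:
$$\tilde f(x;s)=\frac{\epsilon_1^2}{L_1}f\Big(\frac{L_1x}{\epsilon_1};s\Big),\qquad\epsilon_1=200\epsilon,\qquad K=\Big\lfloor\frac{L_1\Delta}{2\epsilon_1^2}\Big\rfloor.$$
Use $L_1=L/C_0$ in the smooth setting and $L_1=L\sqrt{p/B}/C_0$ in the mean-squared smooth setting. The conditions involving $L$ and $\Delta$ then hold. The gradient has the form
$$\nabla\tilde f(x;s)=V_0(x)+\sum_j\chi_j(s)V_j(x),\qquad\|V_j\|\le200C_0\epsilon/\sqrt J\quad(j\ge1).\tag{5}$$
Suppose that $K\ge100$ and that (5) has the required regularity in $s$. For each algorithm, some fixed choice of signs defeats it, so
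$$\mathcal C_{\rm s}\ge\frac{c\tau L\Delta}{\epsilon^2p},\qquad\mathcal C_{\rm ms}\ge\frac{c\tau L\Delta}{\epsilon^2\sqrt{Bp}}.\tag{6}$$

Now assume $N_+\ge1$, as there is otherwise nothing to prove. Use Lemma 5.1 with $\delta=C\beta\ell\epsilon/\sigma$. Then $\log_2(8/\delta)\le\ell$, so $\delta_1\ge C\beta\epsilon/(8\sigma)$.

At most two of the $\chi_j$ differ between any two states. By (5), the gradient is therefore Lipschitz in $s$ with constant $400C_0\epsilon\Lambda/\sqrt J$. This is at most $\sigma$ when $C$ is large.

Also $\sqrt p\ge\delta_1/8\ge\epsilon/\sigma$, so the hypothesis $L\Delta\ge C\sigma\epsilon$ gives $K\ge100$. Finally, $p\le2\ell/N_+$, and (6) proves the theorem. ∎

## C Convergence Analysis of NeC-SPIDER

Put $\eta=\delta^{12}$. By (1), the conditional law of each drawn state $z$, given the past, is within $\eta$ of $\pi$ in $W_1$. Optimal couplings can be selected measurably [17, Corollary 5.22]. We may therefore attach to $z$ a variable $z^*\sim\pi$ that is independent of the past and satisfies $\mathbb E[\rho(z,z^*)\mid\text{past}]\le\eta$. Here the past includes all earlier starred variables.

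**Lemma C.1.** *Let $\varphi:\mathcal S\to\mathbb R^d$ be $\Lambda$-Lipschitz and determined by the past, and let $z_1,\dots,z_b$ be the next drawn states. Then $\frac1b\sum_i\varphi(z_i)-\pi(\varphi)=Y+R$, where, conditionally on the past,*
$$\mathbb EY=0,\qquad\mathbb E\|Y\|^2=\frac{\mathrm{Var}_\pi\varphi}b,\qquad\mathbb E\|Y\|\le\frac2b\,\mathbb E\Big(\sum_i\|\varphi(z_i^*)\|^2\Big)^{1/2},\qquad\mathbb E\|R\|^2\le\Lambda^2\eta.$$

*Proof.* Take $Y=\frac1b\sum_i\varphi(z_i^*)-\pi(\varphi)$, which is an average of centered i.i.d. vectors. The third bound follows by symmetrization. The last follows from Jensen's inequality and $\rho^2\le\rho$. ∎

The unnormalized weights in step 1 are $2$-Lipschitz and sum to at least $\delta$. Since $N\le\delta^{-2}$,
$$\|w(s)-w(s')\|_1\le\frac{4N}\delta\rho(s,s')\le4\delta^{-3}\rho(s,s').\tag{7}$$
The set $\{a_j\}$ has diameter at most $\sigma$. Hence both $Aw(\cdot)$ and $g(x;\cdot)-Aw(\cdot)$ are $3\sigma\delta^{-3}$-Lipschitz. For either function, the remainder in Lemma C.1 satisfies
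$$\mathbb E\|R\|^2\le9\sigma^2\delta^6\le\sigma^2\delta^2/5.\tag{8}$$

### C.1 Proof of Lemma 4.1

**Initialization.** Condition on the centers. Let $W_j=\sum_iw_j(z_i)$ in step 2. Define $W_j^*$ and $q^*$ in the same way from the starred states. For $t,w\in[0,1]$ we have $t^w\le1-w+wt$. Thus, whenever $\bar q_j>0$,
$$\mathbb E\frac1{1+W_j^*}=\int_0^1\mathbb E\,t^{W_j^*}\,dt\le\int_0^1(1-\bar q_j+\bar q_jt)^{n_0}\,dt\le\frac1{(n_0+1)\bar q_j}.$$
Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\bar q\|q^*)\le\ln\sum_j\bar q_j^2\,\mathbb E\frac1{q_j^*}\le\ln\frac{N+n_0}{n_0+1}\le\frac N{n_0}\le\sqrt N\delta^2.$$
Also $\ln(q_j^*/q_j)\le|W_j-W_j^*|$. By (7) and $n_0\le\delta^{-3}$, we have $\mathbb E\|W-W^*\|_1\le4\delta^6$. The initial vector $q$ therefore satisfies
$$\mathbb E\,\mathrm{KL}(\bar q\|q)\le2\sqrt N\delta^2.\tag{9}$$

**One update.** Let $q^+$ be the result of step (c), and let $e=A(q-\bar q)$. The numbers $\langle a_j,u\rangle$ lie in an interval of length $\sigma\|u\|$. By Hoeffding's lemma,
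$$\begin{aligned}
\mathrm{KL}(\bar q\|q^+)-\mathrm{KL}(\bar q\|q)&=\gamma\langle A\bar q,u\rangle+\ln\sum_jq_je^{-\gamma\langle a_j,u\rangle}\\
&\le-\gamma\langle e,u\rangle+\frac{\gamma^2\sigma^2}8\|u\|^2.
\end{aligned}$$
Condition on everything before step (b). Lemma C.1, applied to $Aw(\cdot)$, gives $u=e-Y-R$ with $\mathbb E\|Y\|^2\le\sigma^2/N$. Consequently,
$$\mathbb E\langle e,u\rangle\ge\tfrac34\|e\|^2-\mathbb E\|R\|^2,\qquad\mathbb E\|u\|^2\le2\|e\|^2+\frac{2\sigma^2}N+2\mathbb E\|R\|^2.$$
Since $\gamma\sigma^2=N\delta^2\le1$, the expected change in divergence is at most
$$\gamma\Big(-\tfrac12\|e\|^2+\tfrac14\sigma^2\delta^2+\tfrac54\mathbb E\|R\|^2\Big)\le\frac\gamma2\big(\sigma^2\delta^2-\|e\|^2\big),$$
where we used (8). Sum over the epochs and apply (9):
$$\frac1I\sum_i\mathbb E\|e_i\|^2\le\sigma^2\delta^2+\frac{4\sqrt N\delta^2}{\gamma I}=\sigma^2\delta^2+\frac{4\sigma^2}{\sqrt N\,I}\le5\sigma^2\delta^2.\qquad∎$$

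### C.2 Proof of Proposition 4.2

Let $\varphi=g(x;\cdot)-Aw(\cdot)$. In step (b),
$$v-\nabla F(x)=\frac1N\sum_i\varphi(z_i)-\pi(\varphi)+e=Y+R+e.$$
If $w_j(s)>0$, then $\rho(s,c_j)\le\rho(s,\mathcal Z)+\delta$. The state that supplied $a_j$ is at distance at most
$$\rho(s,c_j)+\rho(c_j,\mathcal B)\le2\rho(s,c_j)+\rho(s,\mathcal B)$$
from $s$. Assumption 2.2 now gives
$$\|\varphi(s)\|\le\sigma\big(2\rho(s,\mathcal Z)+2\delta+\rho(s,\mathcal B)\big).$$
Replacing $\mathcal Z$ or $\mathcal B$ by its starred version changes the distance to that set by at most $\sum_i\rho(z_i,z_i^*)$, whose mean is at most $N\eta$. Lemma C.1 and Definition 2.4 yield
$$\mathbb E\|Y\|\le2\sigma\big(3\omega_\pi(N)+3\sqrt N\eta+2\delta\big)\le30\sigma\delta.\tag{10}$$
By (8) and Lemma 4.1, the expected error in step (b), averaged over the epochs, is at most $34\sigma\delta$. This proves the proposition when $r=1$.

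Otherwise, apply Lemma C.1 to the $2\sigma$-Lipschitz function $g(x;\cdot)-g(x';\cdot)$ at each inner update. By Assumption 2.3 and the step length, the martingale part of each update has second moment at most $\sigma^2\delta^2/r$. These parts are orthogonal, so each of their partial sums within an epoch has expected norm at most $\sigma\delta$. The remainders contribute at most $2r\sigma\sqrt\eta\le\sigma\delta$. The total is $36\sigma\delta$. ∎

### C.3 Proof of Theorem 4.3

**The choice of $N$.** Fix a candidate $n$, and write $\omega=\omega_\pi(n)$. Computed from starred states, each statistic lies in $[0,n^{-1/2}]$ and has mean $\omega$. The average of these statistics therefore has variance at most $\omega\delta^2/10$. Chebyshev's inequality gives two bounds:

- If $\omega\le\delta$, the starred average exceeds $3\delta/2$ with probability at most $0.4\delta$.
- If $\omega>4\delta$, it is at most $5\delta/2$ with probability at most $0.4\delta$.

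The actual and starred averages differ by at most $2\sqrt n\,\eta$ in expectation. They differ by more than $\delta/2$ with probability at most $4\delta^{10}$.

There are $2\log_2(1/\delta)+1$ candidates, and $\delta\le2^{-9}$. With probability at least $0.98$, the selected value therefore satisfies
$$\omega_\pi(N)\le4\delta,\qquad N\le2N_\pi(\delta)\le2N_-.$$
The selection uses $O(\sqrt N/\delta^2)$ drawn states. Condition on such an outcome.

**Descent.** Smoothness shows that a step from $x$ to $x^+$ satisfies
$$F(x^+)-F(x)\le\frac{\sigma\delta}L\Big(-\|\nabla F(x)\|+2\|v-\nabla F(x)\|+\frac{\sigma\delta}2\Big).$$
This also holds when $v=0$. Summing and applying Proposition 4.2, we find that the output $\hat x$ satisfies
$$\mathbb E\|\nabla F(\hat x)\|\le\frac{L\Delta}{\sigma\delta Ir}+72\sigma\delta+\frac{\sigma\delta}2\le74\sigma\delta<\frac\epsilon4.$$
By Markov's inequality, the overall success probability is at least $0.98\cdot\frac34>\frac23$.

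**Cost.** Algorithm 1 draws at most
$$N+n_0+3IN=O\Big(\frac{L\Delta N}{r\epsilon^2}+\frac{\sigma^2\sqrt N}{\epsilon^2}\Big)$$
states, and each draw takes $O(\tau\ell)$ steps. Substituting the two choices of $r$ proves the theorem. ∎

## D Finite-dimensional States

Constants in this appendix may depend on $D,k,\alpha,c_1,c_2$.

### D.1 Proof of Corollary 4.4

Let $X=\rho(S_1',\{S_1,\dots,S_n\})$. Cauchy–Schwarz and Jensen give
$$\frac{\mathbb EX}{\sqrt n}\le\omega_\pi(n)\le\sqrt{\frac{\mathbb EX^2}n}.$$
The bounds on the mass of balls imply
$$1-c_2nh^k\le\mathbb P(X>h)\le e^{-c_1nh^k}.$$
Thus $\mathbb EX\ge cn^{-1/k}$ and $\mathbb EX^2\le Cn^{-2/k}$. It follows that $N_\pi(\delta)\asymp\delta^{-2k/(k+2)}$. Apply Theorems 3.1 and 4.3.

For an arbitrary $\pi$ on $[0,1]^k$, partition the cube into at most $(2/h)^k$ cells of diameter at most $h$, with masses $p_j$. Then
$$\mathbb P(X>h)\le\sum_jp_j(1-p_j)^n\le\frac{(2/h)^k}n.$$
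For $k\ge3$, integration again gives $\mathbb EX^2\le Cn^{-2/k}$. ∎

### D.2 Proof of Theorem 4.5

**Lower bound.** Divide the cube into $J=h^{-k}$ subcubes of side $h$. Place a rescaled copy of a fixed $C^\infty$ bump in the interior of each, and normalize it to have $\pi$-mean one. This is a $(p,B)$-system with $p\asymp1/J$ and $B=O(1)$. All derivatives of $\chi_j$ up to order $\alpha$ are bounded by $CJh^{-\alpha}$.

By (5), the corresponding derivatives of the gradient have norm at most $C\epsilon h^{-\alpha-k/2}$. Choose the largest integer $1/h$ for which this is at most $\sigma$. Then $J\asymp(\sigma/\epsilon)^{2k/(k+2\alpha)}$. Since $\sqrt J\le C\sigma/\epsilon$ and $L\Delta\ge\sigma^2$, we have $K\ge100$ when $\epsilon/\sigma$ is small. Now apply (6).

**Upper bound.** Run Algorithm 1 with $\sigma'=C_1\sigma$ in place of $\sigma$, also in the definition of $\delta$. Here $C_1$ is a sufficiently large constant. Set
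$$1/h=\lceil\delta^{-2/(k+2\alpha)}\rceil,\qquad N=\lceil Ch^{-k}\ln(1/\delta)\rceil.$$
For small $\delta$, we have $(\alpha/h)^k\le N\le\delta^{-2}$. We change only the weights $w$ and the vectors $a_j$.

Let $w(s)$ list the tensor Bernstein polynomials of coordinate degree $\alpha-1$ on the subcube containing $s$, with zeros for all other subcubes. This is a probability vector with $(\alpha/h)^k$ entries. Normalize $q$ in step 2 over these entries. Bound (9) is unchanged because there are at most $N$ of them.

Fix a tensor grid of $\alpha^k$ interior nodes in each subcube. Interpolation at these nodes is unisolvent. By continuity, it remains uniformly stable when each node moves within a ball of radius $ch$. Each such ball has mass at least $ch^k$. Hence the batch $\mathcal B$ meets every ball except with probability at most $\delta+N\eta\le2\delta$.

When it does, choose one state from each ball and interpolate the observed gradients. Let the $a_j$ be the Bernstein coefficients of the interpolants. Interpolation reproduces Taylor polynomials of degree $\alpha-1$, so
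$$\sup_s\|g(x;s)-Aw(s)\|\le C\sigma h^\alpha.$$
It also reproduces constants, so $\{a_j\}$ has diameter at most $C\sigma$.

If some ball is missed, set every $a_j$ equal to one observed gradient. The residual is then at most $C\sigma$.

Now apply Appendix C with maximal couplings and the discrete metric. In that metric, $w$ is $2$-Lipschitz and $g(x;\cdot)$ is $\sigma'$-Lipschitz. The set $\{a_j\}$ has diameter at most $\sigma'$. Thus (7), (8) and Lemma 4.1 still hold. In place of (10), we have
$$\mathbb E\|Y\|\le\frac{C\sigma(h^\alpha+\delta)}{\sqrt N}\le C\sigma\delta\le30\sigma'\delta.$$
The rest of Proposition 4.2, and the descent and cost arguments, are unchanged. Since $N=O\big(\ell(\sigma/\epsilon)^{2k/(k+2\alpha)}\big)$, both upper bounds follow. ∎
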